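# Eliciting Properties of Many Independent Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The elicitation complexity of a property is the number of real values an expert must report for the property to be obtained truthfully. We ask how this number grows when the property is wanted for $N$ independent experiments, each with $n$ outcomes, its own distribution, and a single observation. We show that complexity is far from additive. Every polynomial property, whatever its complexity, can be obtained for all $N$ experiments from $N+O(\sqrt N)$ expectations. The order of the second term is optimal for expectations, unless the property depends on only one of them. More generally, any bounded score that uses repeated observations of an experiment can be simulated without repetition, with $O(\sqrt N)$ extra reports in total.

We prove a converse for continuous reports whose level sets are semialgebraic of bounded complexity. For an analytic property, locally on a dense open set of distributions, the limiting cost per experiment is an integer. It equals the number of reports needed when the experiment can be repeated. Within this class of reports, $N$ variances cost exactly $N+1$ numbers (for a variable with at least three values), while $N$ Shannon entropies cost exactly $(n-1)N$. We close with an application to prediction markets.

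**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Elicitation complexity, scoring rule, direct sum, prediction market

## 1. INTRODUCTION

Scoring rules reward an expert for stating her beliefs truthfully [12]. Lambert, Pennock and Shoham [10] asked what can be obtained when she states a few numbers instead of a distribution. They showed that properties fall into a hierarchy of *elicitation complexity*. With $n$ outcomes, the mean takes one number, the variance takes two, and some properties take all $n-1$.

Later work has placed many properties in this hierarchy or in close variants of it. Fissler and Ziegel [4] treat spectral risk measures. Frongillo and Kash [5] give tight bounds for Bayes risks, and find that entropies and norms are as hard as the full distribution. Jia [9] proves that, among identifiable reports, the $m$th central moment needs $m$ numbers, skewness three and kurtosis four. Casalaina-Martin et al. [2] avoid such bounds by scoring against several draws from the *same* distribution, and relate this model to real algebraic geometry. Most events that one wants to forecast happen only once, however. Frongillo et al. [6] therefore substitute draws from nearby distributions, which gives an approximation.

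What an experimenter often has instead is many *different* questions. In this paper she wants a property for each of $N$ independent experiments. Their distributions are unrelated, and each is observed once. Asking separately multiplies the complexity by $N$, and we know of no earlier result on elicitation complexity that improves on this.

An example shows that improvement is possible. Let $X_1,X_2,X_3$ be independent, and set $Y_1=X_1+X_3$ and $Y_2=X_2+X_3$. The expectations of $Y_1,Y_2,Y_1^2,Y_2^2,Y_1Y_2$ determine all three variances, so five numbers do the work of six. Identities of this kind are familiar in network tomography [16]. We find that the saving extends far beyond variances, and we determine where it stops.

In Section 3 we show that unrelated experiments can stand in for repeated observations. Once the expert has reported $O(\sqrt N)$ shared expectations, any bounded repeated-observation score can be reproduced exactly for every experiment. Central moments, skewness, kurtosis, correlation and the collision probability $\sum_\omega P(\omega)^2$ then each cost $N+O(\sqrt N)$ reports.

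In Section 4 we turn to lower bounds. They apply to *tame* reports, a class that contains the reports allowed in [10] and all continuous identifiable reports. For analytic properties we characterize the cost per experiment, locally on a dense open set. The role that convex level sets play for one experiment passes to *algebraic* level sets. The Shannon entropy admits no saving at all. We also show that the savings for the variance and the collision probability vanish without independence.

In Section 5 we count the ordinary index markets needed to reveal a nonconstant polynomial property of $N$ independent experiments. The answer is $N$ if the property is a polynomial in one expectation, and $N+\Theta(\sqrt N)$ otherwise. For the variance we find the exact number.

Savings from solving many instances together are known in circuit complexity [13] and, for a known prior and up to a vanishing error, in mechanism design [8]. Our technique is closer to coding theory. We use the incidence structure behind codes with disjoint repair groups [3], and our $\sqrt N$ lower bound adapts a dimension count of Rao and Vardy [11] and Wootters [17].

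## 2. MODEL

### 2.1 Setting and notation

Each experiment has outcomes in a set $\Omega$ of size $n=d+1\ge2$. We identify a distribution with its first $d$ probabilities. The domain $\mathcal D\subset\mathbb R^d$ is either the set of all positive distributions or an open ball in that set. A *property* is a function $\Gamma:\mathcal D\to\mathbb R$.

The forecaster's belief is a *profile* $\mathbf P=(P_1,\dots,P_N)\in\mathcal D^N$, and $E_{\mathbf P}$ denotes expectation under $P_1\otimes\cdots\otimes P_N$. A function of $\mathbf P$ is *multi-affine* if it is affine in each $P_i$ when the others are fixed. The multi-affine functions are exactly the expectations $E_{\mathbf P}[Z]$ of random variables $Z$ on $\Omega^N$. Constants in $O(\cdot)$ may depend on the property and its domain, but never on $N$.

A set is *semialgebraic* if it is described by a finite Boolean combination of polynomial equations and inequalities. A family of such sets has *bounded complexity* if the number and degrees of the polynomials are bounded. Bounded complexity is preserved by projections, closures, intersections of boundedly many sets, and passage to connected components or to the cells of a cylindrical decomposition. The numbers of components and cells are bounded as well [1].

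We also use a classical theorem of Hurewicz [7, Theorem VI 7]:

**(H)** A continuous map from a closed $D$-dimensional cube to $\mathbb R^K$ has a nonempty level set of dimension at least $D-K$.

Dimension here is topological. It agrees with the usual dimension of a convex or semialgebraic set.

### 2.2 Reports and score functions

*Definition 1.* A *report* of dimension $K$ is a map $\Theta:\mathcal D^N\to\mathbb R^K$. It is *elicitable* if there is a score function $s$, assigning a random variable on $\Omega^N$ to each value $t$ of $\Theta$, such that
$$E_{\mathbf P}[s(t)]<E_{\mathbf P}[s(\Theta(\mathbf P))]\qquad\text{whenever } t\neq\Theta(\mathbf P).$$
It *determines* $\Gamma$ if each $\Gamma(P_i)$ is a function of $\Theta(\mathbf P)$.

Some regularity is needed, since one real number could otherwise encode the whole profile [5].

*Definition 2.* A report is *tame* if it is continuous and its level sets are semialgebraic of bounded complexity.

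The report itself, its score function and the rule that recovers $\Gamma$ need not be semialgebraic. A report is *identifiable* [5] if each level set is defined by $K$ equations $E_{\mathbf P}[V]=0$. Continuous identifiable reports are therefore tame. Following [10], a real-valued report is *nice* if it is continuous and is constant on no nonempty open set.

*Definition 3.* Among the reports that determine $\Gamma$, we write

- $c_N(\Gamma)$ for the least dimension of a tame elicitable report;
- $\ell_N(\Gamma)$ for the least dimension of a report whose coordinates are each nice and elicitable;
- $e_N(\Gamma)$ for the least dimension of a report whose coordinates are expectations.

The second quantity is the complexity of [10], applied to product distributions. These do not form a convex set, so we check separately that such reports are tame.

**LEMMA 1.** *(a) A level set of an elicitable report is convex in each $P_i$ when the other distributions are fixed. (b) A nice elicitable real-valued report is tame. Consequently*
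$$c_N(\Gamma)\le\ell_N(\Gamma)\le e_N(\Gamma)\le dN.$$

PROOF. (a) The inequalities of Definition 1 are affine in $P_i$, so they are preserved by mixing, as in [10].

(b) Let $\gamma$ be the report. By (a) and continuity, $\gamma$ is monotone on every segment parallel to a coordinate axis.

We first show that $\gamma$ has no local extremum. Suppose that $\gamma\le t$ on an open box and that the set $F$ of points of the box where $\gamma=t$ is nonempty. A point of $F$ splits each axis-parallel segment across the box in two, and by monotonicity one of the two parts lies in $F$. Suppose $F$ contains a closed box spanning the first $j$ directions, as it does for $j=0$. The points of this box whose upper part in direction $j+1$ lies in $F$ form a closed set, and so do those whose lower part does. These two sets cover the box, so one of them contains a smaller box. Hence $F$ contains a box spanning $j+1$ directions. By induction $F$ has an interior point, which niceness forbids. Minima are symmetric.

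Now fix a value $t$ and values $t_k\downarrow t$. The multi-affine functions $E_{\mathbf P}[s(t_k)-s(t)]$ are nonzero. After normalization, a subsequence converges to a nonzero multi-affine function $v$. If $\gamma(\mathbf P)=t$, then $v(\mathbf P)\le0$. As $\mathbf P$ is not a local maximum, the intermediate value theorem gives $\mathbf P_k\to\mathbf P$ with $\gamma(\mathbf P_k)=t_k$, so also $v(\mathbf P)\ge0$. Thus $v$ vanishes on $\gamma^{-1}(t)$.

It follows that $\gamma-t$ has constant sign on each component of $\mathcal D^N\setminus\{v=0\}$. Let $A_+$ and $A_-$ be the unions of the positive and the negative components. Since $\{v=0\}$ is nowhere dense and $\gamma$ has no local extremum,
$$\gamma^{-1}(t)=\overline{A_+}\cap\overline{A_-}\cap\mathcal D^N.$$
This set has bounded complexity because $\deg v\le N$.

The inequalities follow, because scores for separate coordinates can be added and a nonconstant expectation is nice and elicitable. $\square$

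## 3. SHARING REPORTS AMONG EXPERIMENTS

An expected score is always affine in $P_i$, whereas with $m$ observations of experiment $i$ it could be any polynomial of degree $m$. This section shows that a few shared expectations make up the difference for all $i$ at once.

Fix a random vector $X:\Omega\to\mathbb R^h$, and write $x_i=E_{P_i}[X]$ and $x=(x_1,\dots,x_N)$. Taking indicators for the coordinates of $X$ gives $x_i=P_i$.

### 3.1 Linearizing polynomials

**LEMMA 2.** *Let $m\ge1$, let $q\ge\max(\sqrt N,m)$ be prime, and put*
$$C=mq\left(\binom{h+m-1}{h}-1\right).$$
*There is a multi-affine map $z:(\mathbb R^h)^N\to\mathbb R^C$ such that, for every $i$ and every polynomial $p$ of degree at most $m$,*
$$p(x_i)=A_{i,p}(x)+\pi_{i,p}(z(x)).\tag{1}$$
*Here $A_{i,p}$ is multi-affine, $\pi_{i,p}$ is a polynomial, both have degree at most $m$, and both depend linearly on $p$.*

By Bertrand's postulate we may take $C=O(\sqrt N)$.

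PROOF. Place the experiments at distinct points of the plane $\mathbb F_q^2$, and consider the $mq$ lines with slopes $0,\dots,m-1$. Each experiment lies on $m$ of these lines, and no two of those $m$ lines share another point. To a line $L$ attach the polynomial
$$R_L(u)=\prod_{j\in L}\bigl(1+\langle u,x_j\rangle\bigr)$$
in the variables $u=(u_1,\dots,u_h)$, where $j$ runs over the experiments on $L$. Let $z$ list the coefficients of the monomials of degree $1,\dots,m-1$ in all the $R_L$. There are $C$ of them, and each is multi-affine in $x$.

It suffices to prove (1) for a monomial of degree $k$ with $2\le k\le m$. Take lines $L_0,\dots,L_{k-1}$ through $i$, and write
$$R_{L_a}(u)=\bigl(1+\langle u,x_i\rangle\bigr)\,S_a(u).$$
The polynomials $S_a$ involve pairwise disjoint sets of experiments. Let $\zeta$ be a primitive $k$th root of unity. Since $\prod_{a}(1+\zeta^ay)=1-(-y)^k$,
$$\prod_{a}R_{L_a}(\zeta^au)=\Bigl(1-(-\langle u,x_i\rangle)^k\Bigr)\prod_aS_a(\zeta^au).$$
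Denote by $[\,\cdot\,]_k$ the part that is homogeneous of degree $k$ in $u$. As $S_a(0)=1$, we get
$$(-\langle u,x_i\rangle)^k=\Bigl[\prod_aS_a(\zeta^au)\Bigr]_k-\Bigl[\prod_aR_{L_a}(\zeta^au)\Bigr]_k.\tag{2}$$

The first term on the right has multi-affine coefficients, by disjointness. The second term consists of $\sum_a[R_{L_a}(u)]_k$, whose coefficients are multi-affine, and of products of parts of degree between $1$ and $k-1$. The coefficients of these products are polynomials in $z$ of degree at most $k$.

On the left of (2), the coefficient of a monomial $u^\alpha$ of degree $k$ is a nonzero real multiple of $x_i^\alpha$. Comparing coefficients and taking real parts gives (1). $\square$

The lemma already has a strong consequence. If $\Gamma(P)=p(E_P[X])$, then $\Gamma$ is determined by the $N$ expectations $A_{i,p}$ together with the $C$ expectations $z$. Hence
$$e_N(\Gamma)\le N+O(\sqrt N)\qquad\text{for every polynomial property }\Gamma.\tag{3}$$

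### 3.2 Simulating repeated observations

To go beyond polynomial properties, we apply Lemma 2 to the expected score instead of the property.

**THEOREM 1.** *Let $g(r,\cdot)$, for $r$ in any set, be polynomials on $\mathbb R^h$ of degree at most $m$ with uniformly bounded coefficients. Let $z$ and $C$ be as in Lemma 2. There are a score function $s(r_1,\dots,r_N,T)$, with $T\in\mathbb R^C$, and a function $G$ such that*
$$E_{\mathbf P}[s(r_1,\dots,r_N,T)]\le G(\mathbf P)+\sum_{i=1}^Ng(r_i,x_i)-\|T-z(x)\|^2,$$
*with equality when $T=z(x)$.*

Thus the forecaster reports $T=z(x)$ whatever else she says. Her incentives for each $r_i$ are then exactly those of $g$.

PROOF. Write $\mathbf r=(r_1,\dots,r_N)$. Summing (1) gives
$$\sum_ig(r_i,x_i)=A_{\mathbf r}(x)+\pi_{\mathbf r}(z(x)),$$
where $A_{\mathbf r}$ is multi-affine, and $\pi_{\mathbf r}$ has degree at most $m$ and coefficients bounded uniformly in $\mathbf r$.

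Let $\Psi(T)=M(1+\|T\|^2)^m$. Its Hessian is at least $2mM(1+\|T\|^2)^{m-1}I$. The norm of the Hessian of $\pi_{\mathbf r}$ is at most a constant times $(1+\|T\|^2)^{m-1}$, uniformly in $\mathbf r$. We can therefore fix $M$ so that every $\Phi_{\mathbf r}=\pi_{\mathbf r}+\Psi$ has Hessian at least $2I$ everywhere.

As in Savage's construction [12], we replace this convex function by its tangent at the reported point. The function
$$A_{\mathbf r}(x)+\Phi_{\mathbf r}(T)+\langle\nabla\Phi_{\mathbf r}(T),\,z(x)-T\rangle$$
is multi-affine in $x$, so it is the expectation of a random variable $s(\mathbf r,T)$. By strong convexity it is at most
$$A_{\mathbf r}(x)+\Phi_{\mathbf r}(z(x))-\|T-z(x)\|^2,$$
with equality at $T=z(x)$. This is the claim with $G=\Psi(z(x))$, which does not depend on the reports. $\square$

*Definition 4.* Let $\theta:\mathcal D\to\mathbb R^k$ be a report for a single experiment. It is *elicitable with repetition* if it is tame and, for some $m$, there is a bounded score function $s$ on $\Omega^m$ such that $\theta(P)$ is the unique maximizer of $E_{P^{\otimes m}}[s(r)]$ for every $P$. It is *algebraic* if it is continuous and each level set $\theta^{-1}(r)$ is the zero set in $\mathcal D$ of a polynomial $p_r$, with degree bounded in $r$.

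The first notion is that of [2], with tameness and boundedness added. Its expected scores are exactly the families of polynomials in $P$ with bounded degree and bounded coefficients. An algebraic report is elicitable with repetition: scale each $p_r$ to have coefficients at most $1$ in absolute value, and use $-p_r^2$.

**THEOREM 2.** *If $\Gamma$ is determined by a $k$-dimensional report $\theta$ that is elicitable with repetition, then*
$$c_N(\Gamma)\le kN+O(\sqrt N).$$

PROOF. Apply Theorem 1 to the expected score of $\theta$. The resulting score elicits $(\theta(P_1),\dots,\theta(P_N),z)$, which is tame and determines $\Gamma$. $\square$

**COROLLARY 1.** *Let $\Gamma=p/\sqrt w$, where $p$ and $w$ are polynomials in $P$ and $w>0$ on $\mathcal D$. Then $c_N(\Gamma)\le N+O(\sqrt N)$.*

PROOF. The report $\theta=\Gamma$ is tame. Consider
$$g(r,\cdot)=\bigl(1+p^2+\operatorname{sgn}(r)\,p\bigr)\int_0^{|r|}(p^2-t^2w)\,e^{-t}\,\mathrm dt,$$
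which has bounded degree and bounded coefficients. The integral is largest exactly when $|r|=|\Gamma|$, and its maximum is positive unless $\Gamma=0$. The first factor is positive, and when $p\ne0$ it is larger if $r$ has the sign of $p$. So $\Gamma$ is the unique maximizer, and Theorem 2 applies. $\square$

The corollary covers all rational functions with nonvanishing denominator, such as kurtosis. It also covers skewness, correlation and the Sharpe ratio. For a rational function $p_1/p_2$ the report is identifiable as well. Indeed, take $m\ge\max(\deg p_1,\deg p_2)$. Given $z=T$, identity (1) turns each equation $(p_1-r_ip_2)(x_i)=0$ into a multi-affine one.

Lemma 2 and Theorem 1 do not use the finiteness of $\Omega$. They hold on any outcome space on which $X$ is integrable. Each term of the scores involves at most $m$ experiments, so it is also enough that every $m$ of the experiments be independent.

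## 4. THE COMPLEXITY PER EXPERIMENT

### 4.1 A characterization

A score on $\Omega^N$ can tie the experiments together in many ways, and one might expect some of them to do better than Theorem 2. We show that, locally and for analytic properties, none improves the leading term.

**LEMMA 3.** *Suppose a tame report of dimension $K$ determines $\Gamma$. Then every closed cube $Q\subset\mathcal D$ contains a nonempty semialgebraic set of dimension at least $d-K/N$ on which $\Gamma$ is constant. The complexity of this set is bounded independently of $Q$.*

PROOF. By (H), some level set meets $Q^N$ in a set $Z$ of dimension at least $Nd-K$. The $N$ projections of $Z$ to $Q$ are semialgebraic of bounded complexity, and $\Gamma$ is constant on each. Their product contains $Z$, so one of them has dimension at least $d-K/N$. $\square$

In particular $c_N(\Gamma)\ge N$ if $\Gamma$ is constant on no nonempty open set. The leading terms in (3) and Corollary 1 are thus exact for nonconstant properties.

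The next lemma assembles the scattered sets of Lemma 3 into a single report.

**LEMMA 4.** *Let $\Gamma$ be real analytic and $0\le k<d$. If $c_N(\Gamma)<(k+1)N$ for some $N$, then on some open ball $\Gamma$ is determined by an algebraic report of dimension $k$.*

PROOF. By Lemma 3, every cube contains a set $Y$ of dimension at least $d-k$ and bounded complexity on which $\Gamma$ is constant. If $k=0$, then $Y$ contains a ball and we are done. Let $k\ge1$ and fix a closed cube $Q\subset\mathcal D$.

For an integer $m$, call $(P,p,\rho)$ a *patch* centered at $P$ if:

- the open ball $B(P,\rho)$, with $\rho>0$, lies in $Q$;
- $p=(p_1,\dots,p_k)$ consists of polynomials of degree at most $m$ that vanish at $P$ and have independent differentials there;
- $\Gamma$ is constant on $B(P,\rho)\cap\{p=0\}$.

We claim that, for some $m$, the centers of patches are dense in $Q$. Take $Y$ in an arbitrary small cube interior to $Q$. Choose a cell of $Y$ of dimension at least $d-k$, and freeze its surplus free coordinates. After a permutation of coordinates, this gives inside $Y$ the graph of a continuous semialgebraic map $\varphi$, of bounded complexity, from an open subset of $\mathbb R^{d-k}$ to $\mathbb R^k$.

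The graph of each coordinate $\varphi_j$ has empty interior. So the product $p_j$ of the nonzero polynomials describing that graph satisfies $p_j(y,\varphi_j(y))=0$. Its degree is at most some $m$ that does not depend on $Y$. If the derivative of $p_j$ in its last variable vanishes on the whole graph, replace $p_j$ by that derivative. The derivative is not the zero polynomial, since a nonzero polynomial in $y$ alone cannot vanish on an open set. After finitely many steps the derivative is nonzero somewhere on the graph, and we shrink the open set so that it is nonzero throughout. Having done this for each $j$, the implicit function theorem shows that $\{p=0\}$ coincides with the graph of $\varphi$ near any point of that graph. This proves the claim.

The restriction of $\Gamma$ to $Q$ is definable in the o-minimal structure $\mathbb R_{\rm an}$ [14], and hence so is the set of patches. We use three standard facts [15, Chapters 3, 6 and 7]. A definable set that is dense in a cube has an interior point. A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ on some nonempty open subset. Together they give a $C^1$ choice of patches $t\mapsto(t,p^t,\rho(t))$ for $t$ in a nonempty open set.

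Fix $t_0$ in that set. Choose a $k$-dimensional affine space $\Sigma$ through $t_0$ along which the differential of $p^{t_0}$ at $t_0$ is invertible. Put $F(t,P)=p^t(P)$ for $t\in\Sigma$ near $t_0$. Differentiating $F(t,t)=0$ shows that $\partial_tF(t_0,t_0)$ is invertible. By the implicit function theorem, there are a neighborhood $\Sigma'\subset\Sigma$ of $t_0$ and a ball $W$ around $t_0$ such that, for $P\in W$, the equation $F(t,P)=0$ has a unique solution $t=\theta(P)\in\Sigma'$, which is continuous in $P$. We may take both so small that $W\subset B(t,\rho(t))$ for all $t\in\Sigma'$.

The level set $\theta^{-1}(t)$ is the zero set of $\|p^t\|^2$ in $W$, and $\Gamma$ is constant on it. So $\theta$ is the required report. $\square$

**THEOREM 3.** *Let $\Gamma$ be real analytic. For every $P$ in a dense open subset of $\mathcal D$, there is an integer $k$ such that, on every sufficiently small ball $W$ around $P$,*
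$$kN\le c_N(\Gamma|_W)\le kN+O(\sqrt N)\qquad\text{for all }N.$$
*This $k$ is the least dimension of an algebraic report that determines $\Gamma$ on $W$. It is also the least dimension of a report that determines $\Gamma$ on $W$ and is elicitable with repetition.*

PROOF. Let $U_k$ be the union of the open balls on which an algebraic report of dimension $k$ determines $\Gamma$, and let $U_{-1}=\emptyset$. These open sets increase with $k$. The identity map is algebraic, so $U_d=\mathcal D$.

The union of the sets $U_k\setminus\overline{U_{k-1}}$ is open. It is also dense, because a nonempty open set meets $U_k\setminus\overline{U_{k-1}}$ for the least $k$ such that it meets $U_k$.

Take $P\in U_k\setminus\overline{U_{k-1}}$. Let $W$ be a ball around $P$ that avoids $U_{k-1}$ and lies in one of the balls forming $U_k$. Theorem 2 gives the upper bound. If $c_N(\Gamma|_W)<kN$ for some $N$, Lemma 4 gives a ball inside $W\cap U_{k-1}$, which is impossible.

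Finally, a report of either kind with dimension below $k$ would give $c_N(\Gamma|_W)\le(k-1)N+O(\sqrt N)$ by Theorem 2. This contradicts the lower bound for large $N$. $\square$

Since reports can be restricted to a ball, each of these local lower bounds also holds for $c_N(\Gamma)$ on the whole domain.

### 4.2 Two exact values

Every cost from $1$ to $n-1$ per experiment occurs. In particular, Shannon entropies remain as hard as the full distributions.

**THEOREM 4.** *Partition $\Omega$ into nonempty events $B_0,\dots,B_k$, and let $H(P)=-\sum_jP(B_j)\log P(B_j)$. Then for all $N$,*
$$c_N(H)=\ell_N(H)=e_N(H)=kN.$$

PROOF. The probabilities $P_i(B_j)$, $j\ge1$, give the upper bound. If $c_N(H)<kN$, then by Lemma 3 the entropy is constant on a semialgebraic set of dimension greater than $d-k$. The image of this set under $P\mapsto(P(B_j))_j$ has positive dimension. It therefore contains a nonconstant analytic arc $p(t)=(p_0(t),\dots,p_k(t))$ whose coordinates are algebraic functions of $t$. Along this arc $\sum_jp_j\log p_j$ is constant.

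Regard the germs of the $p_j$ at a generic point $t_0$ as meromorphic functions on one compact connected Riemann surface. For a point $v$ of the surface, let $o_v\in\mathbb Z^{k+1}$ list the orders of the $p_j$ at $v$. Continue the identity $\sum_jp_j\log p_j=\text{const}$ along a loop around $v$. This adds $2\pi\sqrt{-1}\,\langle o_v,p\rangle$ to its left side, so $\langle o_v,p\rangle=0$ identically. Thus $p(t)$ is orthogonal to the real span $\Lambda$ of the vectors $o_v$.

If $b$ is an integer vector orthogonal to $\Lambda$, then $\prod_jp_j^{b_j}$ has no zeros or poles and is constant. Such vectors span $\Lambda^\perp$, so $\log p(t)-\log p(t_0)\in\Lambda$ for real $t$ near $t_0$. Combining the two facts,
$$\sum_jp_j(t)\log\frac{p_j(t)}{p_j(t_0)}=0.$$
Relative entropy vanishes only between equal distributions, so the arc is constant, a contradiction. $\square$

At the other extreme, a single extra number can serve all the experiments. Let $\operatorname{Var}$ denote the variance of a real random variable $X$ that takes at least three values. Along a segment of distributions, the variance is quadratic, with leading coefficient equal to minus the squared change in mean. A convex set of constant variance therefore has constant $E[X]$ and $E[X^2]$. Hence
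$$\text{convex sets on which Var is constant have dimension at most }d-2.\tag{4}$$

**THEOREM 5.** *For all $N$, $c_N(\operatorname{Var})=N+1$.*

PROOF. Let $X_i$ be the value of $X$ in experiment $i$, with mean $\mu_i$ and variance $v_i>0$. For $r_i>0$ and $T\in\mathbb R$, pay
$$-\sum_i\log r_i-\Bigl(\sum_i\frac{X_i}{\sqrt{r_i}}-T\Bigr)^2.$$
By independence, the expected payment is
$$-\sum_i\Bigl(\log r_i+\frac{v_i}{r_i}\Bigr)-\Bigl(\sum_i\frac{\mu_i}{\sqrt{r_i}}-T\Bigr)^2.$$
Its unique maximizer is $r_i=v_i$ and $T=\sum_i\mu_i/\sqrt{v_i}$, which is a tame report.

Conversely, let $Z$ be a level set of a tame elicitable report of dimension $K$ that determines the variance. Its projection on $(P_2,\dots,P_N)$ has dimension at most $(N-1)(d-1)$. By Lemma 1(a) and (4), the fibers of this projection have dimension at most $d-2$. So $\dim Z\le Nd-N-1$, and (H) gives $K\ge N+1$. $\square$

For $N=1$ this payment is, up to reparametrization, the usual Gaussian log score.

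### 4.3 The role of independence

The savings can disappear entirely when the forecaster may hold any joint belief.

**THEOREM 6.** *Let $\Gamma$ be defined on all positive distributions, and suppose that every convex set on which it is constant has dimension at most $d-k$. Let $\Theta$ be a continuous $\mathbb R^K$-valued map that is defined and elicitable on all positive distributions on $\Omega^N$, and that determines $\Gamma$ for each marginal. Then $K\ge kN$.*

PROOF. Let $P_0$ be uniform on $\Omega$, and put
$$\sigma(\mathbf P)=P_0^{\otimes N}+\sum_iP_0\otimes\cdots\otimes(P_i-P_0)\otimes\cdots\otimes P_0,$$
with $P_i-P_0$ in position $i$. The map $\sigma$ is affine. On a small cube around $(P_0,\dots,P_0)$, its value is a positive distribution with marginals $P_1,\dots,P_N$.

The level sets of $\Theta\circ\sigma$ in this cube are convex, and by (H) one has dimension at least $Nd-K$. Each of its $N$ projections is a convex set on which $\Gamma$ is constant. Hence $Nd-K\le N(d-k)$. $\square$

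Without independence, then, $N$ variances need $2N$ reports. The collision probability is strictly convex, so it needs $(n-1)N$. With independence, (3) brings that number down to $N+O(\sqrt N)$.

## 5. APPLICATION TO PREDICTION MARKETS

Lambert, Pennock and Shoham interpret complexity as the number of markets that must run side by side. The simplest such market trades an *index security*, which pays a fixed random variable $Z$. In their model, its equilibrium price is the expectation of $Z$ under the consensus belief. If that belief treats the experiments as independent, $e_N(\Gamma)$ is the number of index markets needed to reveal $\Gamma$ for every experiment.

Let $b_N$ be the least positive integer $b$ with $b(b+1)/2\ge N$, so that $b_N\sim\sqrt{2N}$.

**THEOREM 7.** *Let $\Gamma$ be a nonconstant polynomial property. If $\Gamma$ is a polynomial in a single expectation, then $e_N(\Gamma)=N$. Otherwise*
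$$N+b_N\le e_N(\Gamma)\le N+O(\sqrt N).$$

PROOF. In the first case $N$ expectations suffice, and Lemma 3 shows that they are needed. In the second case the upper bound is (3), so it remains to prove the lower bound.

Let $W$ be the set of $P$ at which $\mathrm d\Gamma\neq0$ and some vector $\tau$ satisfies
$$\mathrm d\Gamma(\tau)=0,\qquad \mathrm d^2\Gamma(\tau,\tau)\ne0.$$
This set is open. Suppose it were empty. Then near a regular point the level sets of $\Gamma$ would have zero second fundamental form, and would be pieces of hyperplanes. Being a polynomial, $\Gamma$ would be constant on each entire hyperplane. Hyperplanes with different values are disjoint, hence parallel. The derivatives of $\Gamma$ along them would vanish on an open set, hence everywhere, and $\Gamma$ would be a polynomial in one expectation. So $W$ is nonempty.

Let a multi-affine map with $K$ coordinates determine $\Gamma$. Choose $\mathbf P\in W^N$ at which its differential has the largest rank $\rho\le K$ attained on $W^N$. Let $y$ consist of $\rho$ coordinates with independent differentials at $\mathbf P$. By the constant rank theorem, the other coordinates are functions of $y$ near $\mathbf P$. So near $\mathbf P$,
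$$\Gamma(P_i)=f_i(y),\qquad i=1,\dots,N,\tag{5}$$
and the $f_i$ are smooth because $y$ has a smooth local section. The functions $\Gamma(P_i)$ have independent differentials, so the $f_i$ do too. The common kernel $V$ of the $\mathrm df_i$ at $y(\mathbf P)$ thus has dimension $\rho-N$.

For each $j$, take a vector $\tau_j$ as above at $P_j$. Move $P_j$ in this direction with the other distributions fixed. Since $y$ is multi-affine, it moves along a straight line with constant velocity $a_j$. Differentiating (5) once gives $a_j\in V$. Differentiating twice gives
$$\mathrm d^2f_i(a_j,a_j)=\begin{cases}\mathrm d^2\Gamma(\tau_j,\tau_j)\neq0&\text{if }i=j,\\0&\text{if }i\ne j.\end{cases}$$
The $N$ tensors $a_j\otimes a_j$ are therefore linearly independent in the symmetric square of $V$. That space has dimension $(\rho-N)(\rho-N+1)/2$, so $K\ge\rho\ge N+b_N$. $\square$

For the variance the lower bound is attained.

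**THEOREM 8.** *For all $N$, $e_N(\operatorname{Var})=N+b_N$.*

PROOF. By (4) the variance is not a function of one expectation, so Theorem 7 gives the lower bound.

For the upper bound, label the experiments by distinct subsets of $\{1,\dots,b_N\}$ with one or two elements. Let $Y_a$ be the sum of the $X_i$ whose label contains $a$. Trade each $Y_a$, and trade $Y_aY_{a'}$ for each label $\{a,a'\}$ in use, allowing $a=a'$. This makes $N+b_N$ securities.

For $a\ne a'$, the variance of the experiment labeled $\{a,a'\}$ is $\operatorname{Cov}(Y_a,Y_{a'})$. The variance of the experiment labeled $\{a\}$ is $\operatorname{Var}(Y_a)$ minus the variances of the other summands of $Y_a$, which are already known. $\square$

For example, the variances of 500 independent quantities take exactly 532 index markets, instead of 1000.

## 6. CONCLUSION

We studied the elicitation of a property for $N$ independent experiments, each with finitely many outcomes and a single observation. Our results are as follows.

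1. Any bounded repeated-observation score can be simulated exactly, with $O(\sqrt N)$ extra reports in total.
2. Every polynomial property has complexity at most $N+O(\sqrt N)$ in the sense of [10]. With tame, jointly scored reports, the same bound holds for skewness, kurtosis and correlation.
3. For analytic properties and tame reports, locally on a dense open set, the cost per experiment is the least dimension of an algebraic report that determines the property. It equals the complexity with repeated observations.
4. With tame reports, $N$ variances of a variable with at least three values cost $N+1$ numbers, and $N$ entropies cost $(n-1)N$.
5. For index markets, the overhead is $\Theta(\sqrt N)$ for every polynomial property that is not a polynomial in one expectation. For the variance it is exactly $b_N$.

Several questions remain. We have shown the $\sqrt N$ overhead to be necessary only for expectations. Can jointly scored reports reduce it to a constant for every polynomial, as they do for the variance? We do not know whether Theorems 3 and 4 hold for continuous reports that are not tame. For kurtosis, applying (3) to the numerator and denominator gives $\ell_N\le2N+O(\sqrt N)$, and the true rate of $\ell_N$ is open. Finally, we have counted reports only. It would be useful to know how the size of the payments, and the precision required of the shared reports, must grow with $N$.

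## 7. REFERENCES

[1] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[2] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-Observation Elicitation. *Conference on Learning Theory*, 449–464, 2017.

[3] A. Fazeli, A. Vardy, and E. Yaakobi. Codes for Distributed PIR with Low Storage Overhead. *IEEE International Symposium on Information Theory*, 2015.

[4] T. Fissler and J. Ziegel. Higher Order Elicitability and Osband's Principle. *The Annals of Statistics*, 44(4):1680–1707, 2016.

[5] R. Frongillo and I. Kash. Elicitation Complexity of Statistical Properties. *Biometrika*, 108(4):857–879, 2021.

[6] R. Frongillo, N. Mehta, T. Morgan, and B. Waggoner. Multi-Observation Regression. *International Conference on Artificial Intelligence and Statistics*, 2019.

[7] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

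[8] M. Jackson and H. Sonnenschein. Overcoming Incentive Constraints by Linking Decisions. *Econometrica*, 75(1):241–257, 2007.

[9] J. Jia. An Unbounded Gap Between Identification and Identifiable Elicitation: Central Moments. arXiv:2610.24009, 2026.

[10] N. Lambert, D. Pennock, and Y. Shoham. Eliciting Properties of Probability Distributions. *ACM Conference on Electronic Commerce*, 129–138, 2008.

[11] S. Rao and A. Vardy. Lower Bound on the Redundancy of PIR Codes. arXiv:1605.01869, 2016.

[12] L. Savage. Elicitation of Personal Probabilities and Expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

[13] D. Uhlig. On the Synthesis of Self-Correcting Schemes from Functional Elements with a Small Number of Reliable Elements. *Mathematical Notes*, 15:558–562, 1974.

[14] L. van den Dries. A Generalization of the Tarski–Seidenberg Theorem, and Some Nondefinability Results. *Bulletin of the American Mathematical Society*, 15(2):189–193, 1986.

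[15] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[16] Y. Vardi. Network Tomography: Estimating Source-Destination Traffic Intensities from Link Data. *Journal of the American Statistical Association*, 91(433):365–377, 1996.

[17] M. Wootters. Linear Codes with Disjoint Repair Groups. Manuscript, 2016.
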